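# The Worst-Case Rank of Batch Normalization, Decomposed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A layer with batch normalization recenters, rescales, and applies a non-linearity. Nachum, Bondaschi, Gastpar and Khina showed that one random ReLU layer brings a given batch to full rank once its width passes a threshold that depends on the batch. We ask what a *single* network can promise for *every* batch of $n$ distinct points, and we answer exactly for each way of combining ReLU with the other two components. With $L$ layers, unrestricted width and the best weights, the guaranteed rank is $2$ for ReLU alone, $L+2$ with recentering, $L+2$ with rescaling, and $L+3$ with both, all capped at $n$. If only singular values bounded away from zero are counted, the four answers are $1$, $1$, $L$ and $L+1$. Thus measuring both the mean and the variance in every layer gains only one unit of rank in total over measuring the mean. Finally, $n-1$ batch normalization layers are necessary and sufficient to give every point of every batch a private neuron with non-vanishing response.

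## Introduction

A neural network processes a batch $X^{(0)}=(\boldsymbol x_1|\cdots|\boldsymbol x_n)\in\mathbb R^{k\times n}$ one layer at a time. A column of $X^{(t)}$ represents one data point, and a row lists the responses of one neuron. Layer $t$ performs three steps.

1. Form $Z^{(t)}=W^{(t)}X^{(t-1)}$.
2. Apply a normalization $N$ to each row $y$ of $Z^{(t)}$. The choices are *recentering* (RC), *rescaling* (RS), and *batch normalization* (BN) [7]:
$$\mathrm{RC}(y)=y-\bar y\mathbf 1,\qquad \mathrm{RS}(y)=\frac{y}{\sqrt{\frac1n\sum_i y_i^2}},\qquad \mathrm{BN}=\mathrm{RS}\circ\mathrm{RC},$$
with $\mathrm{RS}(0)=0$.
3. Add a shift to each row and apply the non-linearity (NL): $X^{(t)}=\mathrm{ReLU}\big(N(Z^{(t)})+\boldsymbol\beta^{(t)}\big)$.

We speak of RC, RS and BN networks according to the choice of $N$, and of NL networks when step 2 is omitted. A network is *shift-free* if all $\boldsymbol\beta^{(t)}$ vanish.

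The rank of $X^{(t)}$ is a standard measure of how well a network keeps a batch apart [4, 5]. Nachum et al. [9] study the components of BN separately. For a batch with pairwise non-parallel columns, they prove that at most $n/\gamma(X)$ random ReLU neurons are needed on average to reach rank $n$. The geometric quantity $\gamma(X)$ can be arbitrarily small. They also propose an initialization in which each data point has a neuron of its own.

In both cases the network is sized or built for the data at hand. Without normalization this is unavoidable, since a batch can hide inside one linear region. With normalization, the linear regions move with the batch. Can one fixed network then handle all batches, and which component makes this possible?

### Our Contribution

We measure a network by its worst batch.

**Definition 1.** Let $\mathcal D$ be the set of $k\times n$ batches with pairwise distinct columns, and let $s_r$ denote the $r$-th largest singular value. The *guaranteed rank* of a network $f$ is $\min_{X\in\mathcal D}\operatorname{rank}f(X)$. Its *guaranteed soft rank* is the largest $r$ with $\inf_{X\in\mathcal D}s_r(f(X))>0$, or $0$ if there is none.

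We determine the maximum of each quantity over all networks of depth $L$.

| Components | Best guaranteed rank | Best guaranteed soft rank |
|---|---|---|
| NL | $2$ | $1$ |
| NL + RC | $\min(n,L+2)$ | $1$ |
| NL + RS | $\min(n,L+2)$ | $\min(n,L)$ |
| NL + RC + RS | $\min(n,L+3)$ | $\min(n,L+1)$ |

*Table 1: Exact values for all $k\ge1$, $n\ge3$ and $L\ge1$. Widths are finite but unrestricted.*

Section I gives the upper bounds. They continue to hold when any number of ordinary ReLU layers is inserted between the normalizations. Sections II–IV give networks that attain them. For $L\ge2$, the RC network needs no shifts, so it has exactly the architecture analyzed in [9]. Section IV also finds the depth needed to provide private neurons with weights that do not depend on the batch. **Proofs are deferred to the Appendix.**

> **Notation.** Throughout, $n\ge3$. We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. Functions and products of rows act entrywise. For a row $y\in\mathbb R^n$, $\bar y$ is its mean and $\operatorname{supp}y=\{i:y_i\ne0\}$. A *level* of $y$ is a non-empty set of the form $\{i:y_i=t\}$, and $m(y)$ is the number of levels. The indicator row of a set $T$ is $\mathbf 1_T$.

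### Related Work

Daneshmand et al. [4, 5] prove that rescaling prevents rank collapse and approximately orthogonalizes full-rank batches in wide random linear networks. Our soft rank is a worst-case version of theirs. Meterez et al. [8] treat orthogonal weights, and Yang et al. [13] treat infinite width. These results, like the rank theorem of [9], concern random weights and a given batch.

Balestriero and Baraniuk [2] describe how BN moves the linear regions toward the data. Soleymani et al. [12] show that normalization can produce Lipschitz constants exponential in the depth.

A normalized network is a permutation-equivariant set network. For such networks, one averaging layer suffices for approximation on compact sets [11]. Exact statements behave differently. Amir et al. [1] observe that two points in one linear region can be moved without changing a sum of ReLU features, and Reshef and Dym [10] extend this obstruction to higher-order pooling. That observation is the starting point of our upper bound. We must additionally handle many adaptive layers, as well as variances, which are not piecewise linear and do detect such a move.

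Our constructions extend the positive and negative transformations of [9]. Repeated splitting at conditional means goes back at least to Dubins [6], and one estimate in Appendix E is the Bhatia–Davis inequality [3].

## I. Normalization Adds One to the Rank per Layer at Best

The upper bounds hold for networks of the form
$$f=F_L\circ N_L\circ\cdots\circ F_1\circ N_1\circ F_0. \tag{1}$$
Each $F_t$ is an *ordinary network*: a finite composition of affine maps and ReLUs, applied to each column separately.

We also allow more normalizations. Call $N$ *smooth* if it replaces each column $\boldsymbol z$ by $G(\boldsymbol\mu,\Sigma)\boldsymbol z+\boldsymbol g(\boldsymbol\mu,\Sigma)$. Here $\boldsymbol\mu$ and $\Sigma$ are the mean and covariance of the columns, and $G,\boldsymbol g$ are real-analytic on an open set containing all such pairs. Examples are RC, BN with a constant $\varepsilon>0$ added to the variance, and whitening by $(\Sigma+\varepsilon I)^{-1/2}$.

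**Theorem 2.** *Let $f$ be as in (1).*

1. *If $L\ge0$ and all $N_t$ are smooth, the guaranteed rank is at most $L+2$ and the guaranteed soft rank is at most $1$.*
2. *If $L\ge1$ and all $N_t$ are RS, they are at most $L+2$ and $L$, respectively.*
3. *If $L\ge1$ and each $N_t$ is smooth, RS or BN, they are at most $L+3$ and $L+1$, respectively.*

*The batches witnessing these bounds can be chosen on any prescribed line in $\mathbb R^k$.*

For $k\ge2$, the line may avoid the origin, so that no two columns are parallel. The case $L=0$ gives the upper bounds for NL networks. They are attained by $X_+$, $X_-$ and one constant neuron.

The idea of the proof is as follows.

1. Maintain a tight cluster of points that no ReLU kink has separated. The normalizations see this cluster only through its mean and variance.
2. When the network places a kink through the cluster, give up one point. Move it by $-\kappa s$, and move the other $\kappa$ points by $s$. The mean is unchanged, and the variance becomes $\kappa s^2$.
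3. To follow the remaining cluster, the kink would have to move by $s$. It cannot, because all the statistics are even in $s$.

The extra unit in item 3 arises because the first BN layer divides by the spread of the whole batch. The proof shows that the batch can be chosen so that this magnification never recurs.

The usual random initialization stays far below these bounds.

**Proposition 3.** *A shift-free RC or BN network with independent Gaussian weights almost surely has guaranteed rank at most $3$, whatever its widths and depth. Almost surely, its output also has rank at most $k+2$ on a non-empty open set of batches.*

## II. Recentering with ReLU NL

With suitable weights, recentering alone attains the rate in Theorem 2.

**Theorem 4.** *For every $L\ge2$, some shift-free RC network of depth $L$ has guaranteed rank $\min(n,L+2)$. If shifts are allowed, this holds for all $L\ge1$, with guaranteed soft rank $1$.*

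The binary tree of [9] splits a row at its mean and continues with the positive and negative parts. This makes enough progress unless one side of the mean holds a single value, as happens when there is an odd point. In that case we use the odd value as a counterweight. Adding a multiple of its indicator moves the mean, and hence the kink, without changing the shape of the rest of the row.

## III. Rescaling with ReLU NL

Rescaling produces rank as fast as recentering does. It can also magnify arbitrarily small differences to unit size.

**Theorem 5.** *For every $L\ge1$, some RS network of depth $L$ has guaranteed rank $\min(n,L+2)$ and guaranteed soft rank $\min(n,L)$.*

The squares of a non-zero rescaled row sum to $n$. If the row is non-negative and has $j$ positive entries, not all equal, then the fixed threshold $\sqrt{n/j}$ splits those entries, however close they are. The network does not know $j$, so it tries every value in parallel.

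## IV. All Three Components Together

**Theorem 6.** *For every $L\ge1$, some BN network of depth $L$ has guaranteed rank $\min(n,L+3)$ and guaranteed soft rank $\min(n,L+1)$.*

*Interpretation.* For $n\ge4$, full rank on every batch takes exactly $n-2$ layers with RC or RS, and exactly $n-3$ layers with BN. A uniform positive lower bound on $s_n$ takes exactly $n-1$ layers with BN and exactly $n$ with RS. With RC it is impossible at any depth.

### A Private Neuron for Every Data Point

Say that a network *assigns private neurons* if there is a $c>0$ such that, for every $X\in\mathcal D$:

- each neuron of the last layer is non-zero on at most one data point;
- each data point has response at least $c$ in some neuron of that layer.

The output columns are then exactly orthogonal. This is a batch-independent version of the representation proposed in [9], in which a point may own several neurons.

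**Theorem 7.** *The smallest depth of a BN network that assigns private neurons is $n-1$.*

## Discussion

In the worst case, the three components have distinct roles. ReLU supplies the kinks. Either normalization can steer a kink into a cluster, which yields one unit of rank per layer. Rescaling makes the gain uniform in size, and Theorem 2 shows that adding $\varepsilon>0$ to the variance removes this uniformity.

The hard batches are nested clusters, and the results make no claim about typical data or training. Three questions remain open.

- Our networks are at least exponentially wide in the depth. Does polynomial width suffice?
- Our BN networks use the learnable shift. What is the best guaranteed rank of shift-free BN networks?
- What is the exact rate when batches are required to be in general position in $\mathbb R^k$?

## Appendix A. Proof of Theorem 2 and Proposition 3

Fix a line and absorb its parametrization into $F_0$. A batch is now a row $x\in\mathbb R^n$. For $0\le j\le n-2$, let $\nu$ and $v$ be the mean and variance of $x_{j+1},\dots,x_n$, and set
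$$\pi_j(x)=(x_1,\dots,x_j,\nu,v)\in\mathbb R^{j+2}.$$
A *$j$-base* is a row $x^*$ with $x^*_{j+1}=\dots=x^*_n$.

A map $H:\mathbb R^n\to\mathbb R^{d\times n}$ is *$j$-tame* at a $j$-base $x^*$ if, for all $x$ near $x^*$, its columns satisfy
$$H_i(x)=\begin{cases}\boldsymbol h_i(\pi_jx),& i\le j,\\ \boldsymbol a(\pi_jx)\,(x_i-\nu)+\boldsymbol b(\pi_jx),& i>j.\end{cases}\tag{2}$$
Here $\boldsymbol h_i,\boldsymbol a,\boldsymbol b$ must be real-analytic on an open ball around $\pi_j(x^*)$ in $\mathbb R^{j+2}$. This ball includes points with $v<0$.

The map $H$ is *regular* at $x^*$ if each row of $H$ that is zero at $x^*$ is zero throughout a neighborhood of $x^*$.

**Lemma 8.** *Let $H$ be $j$-tame at $x^*$. Then so is $N\circ H$ for every smooth $N$. If $H$ is also regular at $x^*$, then $\mathrm{RS}\circ H$ is $j$-tame there.*

*Proof.* The first two moments of the columns are
$$\frac1n\Big(\sum_{i\le j}\boldsymbol h_i+(n-j)\boldsymbol b\Big),\qquad \frac1n\Big(\sum_{i\le j}\boldsymbol h_i\boldsymbol h_i^T+(n-j)(\boldsymbol b\boldsymbol b^T+v\,\boldsymbol a\boldsymbol a^T)\Big).$$
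Both are analytic in $\pi_j(x)$. After shrinking the ball, this proves the first claim.

For RS, a row that vanishes near $x^*$ stays zero. Every other row has positive mean square at $x^*$, so its rescaling factor is analytic near $\pi_j(x^*)$. ∎

**Lemma 9.** *Let $H$ be $j$-tame at $x^*$ with $j\le n-3$, and let $F$ be an ordinary network. There is a $(j+1)$-base $x^{**}$ at which $F\circ H$ is $(j+1)$-tame and regular. If $j\ge1$, it can be chosen so that $\mathrm{RC}\circ F\circ H$ is regular there too.*

*Proof.* Let (2) hold on an open neighborhood $\Omega$ of $x^*$, with coefficients analytic on a ball $B\supset\pi_j(\Omega)$. Put $\kappa=n-j-1$, and parametrize the $(j+1)$-bases by
$$x(p,\nu,s)=(p_1,\dots,p_j,\ \nu-\kappa s,\ \nu+s,\dots,\nu+s).$$
Then $\pi_j(x(p,\nu,s))=(p,\nu,\kappa s^2)$. Let $U$ be a ball of parameters centered at the parameter $(p^*,\nu^*,0)$ of $x^*$, small enough that $x(U)\subset\Omega$.

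Call a scalar function on $\Omega$ *admissible* if it has the form
$$g(x)=\alpha(\pi_jx)(x_i-\nu)+\eta(\pi_jx),$$
where $i>j$ and $\alpha,\eta$ are analytic on $B$. We claim that an admissible function vanishing on $x(U)$ vanishes on $\Omega$. Indeed,
$$g(x(p,\nu,s))=\lambda s\,\alpha(p,\nu,\kappa s^2)+\eta(p,\nu,\kappa s^2),\qquad\lambda\in\{1,-\kappa\}.$$
The first term is odd in $s$ and the second is even, so they vanish separately. Hence $\alpha$ and $\eta$ vanish on an open subset of $B$, and therefore on $B$.

Declaring each ReLU of $F$ to be on or off turns every preactivation and every output coordinate into an affine function of the input column. Let $\mathcal A$ be the finite set of all these affine functions. Consider the finite list
$$\ell(H_i(x)),\qquad\text{and, if } j\ge1,\qquad \ell(H_i(x))-\ell'(H_1(x)),$$
where $\ell,\ell'\in\mathcal A$ and $i\in[n]$. By (2), all listed functions are admissible.

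A non-zero analytic function on $U$ vanishes only on a null set. We may therefore choose $x^{**}\in x(U)$ outside the zero sets of all listed functions that do not vanish identically on $x(U)$. By the claim, each listed function is either non-zero at $x^{**}$ or zero on all of $\Omega$. In both cases its sign is constant near $x^{**}$.

By induction over the layers of $F$, each column keeps its activation pattern near $x^{**}$. The columns $i>j+1$ share one pattern, since they coincide at $x^{**}$. Moreover, $\pi_j(x)$ and $x_{j+1}$ are polynomials in $\pi_{j+1}(x)$. Thus $F\circ H$ is $(j+1)$-tame at $x^{**}$.

Finally, let $y$ be a row of $F\circ H$. Near $x^{**}$, each $y_i$ is a listed function, which gives regularity. If $j\ge1$, each $y_i-y_1$ is also listed. So a row whose entries are all equal at $x^{**}$ has all entries equal nearby. This is regularity of $\mathrm{RC}\circ F\circ H$. ∎

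**Proof of Theorem 2.** Rows with distinct entries are dense, which has two consequences.

- If $f$ is $j$-tame at some base, its guaranteed rank is at most $j+2$, by (2).
- If the output of $N_L$ is $j$-tame at $x^*$, then $f$ is continuous at $x^*$, and $f(x^*)$ has at most $j+1$ distinct columns. So the guaranteed soft rank is at most $j+1$.

A bound that is at least $n$ needs no proof. For the remaining bounds, the indices below stay within the range of the lemmas. Choose an open interval $I$ on which $F_0$ is affine.

For items 1 and 2, start at $x^*=t\mathbf 1$. Choose $t\in I$ outside the zeros of those coordinates of $F_0$ that do not vanish identically on $I$. Then $F_0$ is $0$-tame and regular at $x^*$. Applying Lemmas 8 and 9 alternately shows that the output of $N_L$ is $(L-1)$-tame at some base, and that $f$ is $L$-tame at some base.

This proves item 2 and the rank bound in item 1. In item 1, $f$ is continuous everywhere and sends a batch of equal columns to a batch of equal columns. Its guaranteed soft rank is therefore at most $1$.

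For item 3, start at a non-constant $1$-base $x^*\in I^n$. Near $x^*$, each row of $F_0(x)$ is a fixed linear combination of $x$ and $\mathbf 1$. Hence $F_0$ is $1$-tame, and both $F_0$ and $\mathrm{RC}\circ F_0$ are regular. Since $j\ge1$ from now on, Lemma 9 supplies both kinds of regularity before each later normalization. Lemma 8 then covers smooth normalizations, RS, and $\mathrm{BN}=\mathrm{RS}\circ\mathrm{RC}$. So the output of $N_L$ is $L$-tame at some base, and $f$ is $(L+1)$-tame at some base. ∎

**Proof of Proposition 3.** Fix a batch $(\boldsymbol p|\boldsymbol q|\cdots|\boldsymbol q)$ with $\boldsymbol p\ne\boldsymbol q$. Suppose that the two representations $\boldsymbol h,\boldsymbol h'$ entering a layer differ. Almost surely, every weight row $w$ of that layer satisfies $w(\boldsymbol h-\boldsymbol h')\ne0$. The two normalized preactivations are then non-zero and have opposite signs. In particular, the outgoing representations differ too.

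Thus all preactivations are almost surely non-zero, and their signs persist in a neighborhood of this batch. For each batch in that neighborhood, output columns $2,\dots,n$ are the images of $\boldsymbol x_2,\dots,\boldsymbol x_n$ under one affine map. The rank is therefore at most $k+2$, and at most $3$ if these points lie on a line. ∎

## Appendix B. Tools for the Constructions

**Reduction to one dimension.** Consider the directions $(1,s,\dots,s^{k-1})$ for $s=0,1,\dots,(k-1)\binom n2$. Two distinct points have equal projections for at most $k-1$ of them. So for every $X\in\mathcal D$, some direction gives $n$ distinct projections. We run a copy of a one-dimensional network on each projection. It therefore suffices to treat an input row with distinct entries. The inductions will also use rows with repeated entries.

**Rich spaces.** Let $\mathcal F(y)$ be the space of rows that are constant on each level of $y$. It has dimension $m(y)$, and it contains every row that a network computes from $y$.

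A subspace $V\subset\mathbb R^n$ is *$r$-rich for $y$* if either $V\supset\mathcal F(y)$, or the restriction of $V$ to $\operatorname{supp}y$ has dimension at least $r$. In both cases $\dim V\ge\min(m(y),r)$. For example, $\operatorname{span}(\mathbf 1,y)$ is $2$-rich for $y$.

**Lemma 10.** *Let $y',y''$ have disjoint supports inside $\operatorname{supp}y$. Suppose that $V$ is $r$-rich for both, that $V$ contains a non-zero row supported in each of the two supports, and that*
$$\mathcal F(y)\subset\mathcal F(y')+\mathcal F(y'')+V.$$
*Then $V$ is $(r+1)$-rich for $y$.*

*Proof.* If the restriction of $V$ to one support has dimension at least $r$, the row supported in the other adds a dimension. Otherwise $V$ contains $\mathcal F(y')$ and $\mathcal F(y'')$, and hence $\mathcal F(y)$. ∎

**Cuts.** Let $\Psi$ be the finite list of functions
$$0,\quad 1,\quad t,\quad t+2n,\quad t-\theta,\quad (t-\theta)_+,\quad (t-\theta)_-,$$
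where $\theta\in\{i/j,\ \pm\sqrt{i/j}:i,j\in[n]\}$. A *cell* is an interval $[\frac l{3n},\frac{l+1}{3n}]\subset[-n,n]$ with $l\in\mathbb Z$. Let $\Phi$ be the finite set of continuous functions that are affine on some cell, equal a member of $\Psi$ to its left, and equal a member of $\Psi$ to its right.

Suppose that a row $u$ has no entry in an open interval $J\subset[-n,n]$ of length at least $1/n$. We call the set $T$ of indices of the entries above $J$ a *cut* of $u$. Since $J$ contains a cell, for any $\psi_1,\psi_2\in\Psi$ there is a $\phi\in\Phi$ with
$$\phi(u)=\psi_1(u)\mathbf 1_{T^c}+\psi_2(u)\mathbf 1_T.\tag{3}$$

Every open subinterval of $[-n,n]$ that has length at least $1$ and an entry of $u$ as an endpoint contains such a $J$. Indeed, the other entries divide it into at most $n$ pieces.

## Appendix C. Proof of Theorem 4

The first layer computes $(z_+,z_-)$, where $z=\mathrm{RC}(x)$. A *move* is a shift-free RC layer that takes two rows as input, followed by two linear combinations of its neurons. These combinations can be absorbed into the next weight matrix. We use the following finitely many moves, and their versions with the two inputs exchanged.

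*Tree moves.* These send $(y^1,y^2)$ to $(\mathrm{RC}(w)_+,\mathrm{RC}(w)_-)$, where $w\in\{y^1,y^2,y^1-y^2\}$. The last choice fixes $(z_+,z_-)$ whenever $\bar z=0$.

*Counterweight moves.* Suppose that $\bar z=0$ and that $z$ has exactly one negative value, taken $l$ times. Put $y=z_+$ and $\mu=\bar y>0$. Then $z_-$ equals $n\mu/l$ on its support. For $\theta\ge0$, evaluating on and off that support gives
$$\mathrm{RC}\big(z_++(\theta-1)z_-\big)_+=(y-\theta\mu)_++\Big(\theta-1-\frac{\theta l}n\Big)_+z_-.$$
The last term can be cancelled using the neuron $\mathrm{RC}(z_--z_+)_+=z_-$.

On $[0,\infty)$, every $\phi\in\Phi$ with $\phi(0)=0$ is a linear combination of functions $(t-\theta)_+$ with $\theta\ge0$. So one layer produces $\mu\phi(y/\mu)$, with weights depending only on $l$ and $\phi$. We include one move for each $l$ and each pair of such functions.

For any $z$ with $\bar z=0$, let $Q_L(z)\subset\mathcal F(z)$ be the span of $\mathbf 1$ and all rows reached from $(z_+,z_-)$ in $L-1$ moves. If a row $w$ is reached in $s\le L-2$ moves, a tree move gives
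$$Q_L(z)\supset Q_{L-s-1}(\mathrm{RC}(w))\ni w.\tag{4}$$

Run all sequences of moves side by side. This gives one network of depth $L$ whose output rows, together with $\mathbf 1$, span a space containing $Q_L(z)$. For $L\ge2$ and $z\ne0$, the row $\mathbf 1$ is already in the span of the outputs, because $z_+-\mathrm{RC}(z_+)$ is a positive multiple of it. If shifts are allowed, a constant neuron supplies $\mathbf 1$ for every $L$ and gives guaranteed soft rank $1$. By Theorem 2, it remains to prove the following.

**Claim.** *If $\bar z=0$, then $Q_L(z)$ is $(L+2)$-rich for $z$.*

We first record a consequence of the claim at depth $L$.

> $(\ast_L)$ If $w$ has a zero entry and $p$ distinct non-zero values, then $Q_L(\mathrm{RC}(w))$ contains $\min(p,L+1)$ independent rows supported in $\operatorname{supp}w$.

Indeed, this subspace of $\mathcal F(w)$ has dimension at least $\min(p+1,L+2)$, and vanishing on the zero level is one linear condition.

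We prove the claim by induction on $L$. The case $z=0$ is trivial. For $L=1$, apply Lemma 10 to $z_+$ and $z_-$ with $r=2$. Now let $L\ge2$, write $Q=Q_L(z)$, and let $z$ have $p$ positive and $q$ negative values.

**Case 1: $p,q\ge2$.** By (4) and $(\ast_{L-1})$, the space $Q$ contains $\min(p,L)+\min(q,L)$ independent rows supported in $\operatorname{supp}z$. Either this number is at least $L+2$, or it equals $p+q$. In the second case these rows and $\mathbf 1$ span $\mathcal F(z)$.

**Case 2: $q=1$.** The case $p=1$ is symmetric. Put $y=z_+$ and $\mu=\bar y$. Since $Q$ contains $z_-$, which is a multiple of the indicator of the negative level, it suffices to show that $Q$ is $(L+1)$-rich for $y$.

The largest entry of $y/\mu$ lies in $[1,n]$. So $y/\mu$ has a non-empty cut $T$ with $J\subset(0,n)$. Define
$$y'=y\mathbf 1_T,\qquad y''=y\mathbf 1_{T^c},\qquad z'=y-\frac{n\mu}{|T|}\mathbf 1_T.$$
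By (3), counterweight moves produce the rows $\mu\mathbf 1_T$, $y'$ and $y''$, as well as the pair $(z'_+,z'_-)$. The row $z'$ has mean zero, belongs to $\mathcal F(y)$, and is supported in $\operatorname{supp}y$. Hence $Q$ contains $\mathbf 1_T$, $\mathbf 1_{T^c}$, $y'$, $y''$ and $Q_{L-1}(z')$.

Let $b\ge1$ and $a\ge0$ be the numbers of non-zero values of $y'$ and $y''$, so that $a+b=p$.

*Subcase $a,b\ge2$.* If $L=2$, the rows $\mathbf 1_T,y',y''$ are independent on $\operatorname{supp}y$, as required. If $L\ge3$, then (4) and $(\ast_{L-2})$ give $\min(a,L-1)+\min(b,L-1)$ independent rows of $\mathcal F(y)$ supported in $\operatorname{supp}y$. Either this number is at least $L+1$, or it equals $p$ and $Q\supset\mathcal F(y)$.

*Subcase $a\le1$ or $b=1$.* By induction, $Q$ is $(L+1)$-rich for $z'$. If its restriction to $\operatorname{supp}z'$ has dimension at least $L+1$, we are done. Otherwise $Q\supset\mathcal F(z')$.

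If $b=1$, set $P=T$. Otherwise set $P=T^c$. Every row of $\mathcal F(y)$ supported in $P$ lies in $Q$: such rows are spanned by $\mathbf 1_T$ in the first situation, and by $\mathbf 1_{T^c}$ and $y''$ in the second. On $P^c$, the rows $y$ and $z'$ differ by a constant. So every $g\in\mathcal F(y)$ agrees on $P^c$ with some $g'\in\mathcal F(z')$. The difference $g-g'$ lies in $\mathcal F(y)$ and is supported in $P$. Therefore $g\in Q$. ∎

## Appendix D. Proof of Theorem 5

The following setup serves both $N=\mathrm{RS}$ and $N=\mathrm{BN}$. A *move* now sends a row $y$ to $\phi(N(y))$, where $\phi\in\Phi$. The entries of $N(y)$ lie in $[-\sqrt n,\sqrt n]$, and on that interval $\phi$ is a linear combination of shifted ReLUs. So a move costs one layer.

Let $\mathcal E_L(y)$ be the set of rows reached from $y$ in $L$ moves. Let $R_L(y)$ be its span, and let $S_L(y)$ be the span of its $0/1$ rows. Both spaces lie in $\mathcal F(y)$ and contain $\mathbf 1$. By (3), any positive multiple of a $0/1$ row can be moved to that $0/1$ row. Thus a $0/1$ row, once reached, is reached at all later depths.

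Running all sequences of moves side by side gives a network $f$ of depth $L$ and a fixed matrix $M$ such that the rows of $Mf(y)$ are the elements of $\mathcal E_L(y)$. Hence $\operatorname{rank}f(y)\ge\dim R_L(y)$. Moreover, $\dim S_L(y)\ge r$ implies
$$s_r(f(y))\ge c_n/\|M\|,\tag{5}$$
where $c_n>0$ is the smallest non-zero singular value of any $0/1$ matrix with $n$ columns and at most $n$ rows.

Now take $N=\mathrm{RS}$. By Theorem 2 and (5), it suffices to prove that for every $y$, the space $R_L(y)$ is $(L+2)$-rich and the space $S_L(y)$ is $L$-rich for $y$.

The case $y=0$ is trivial. Otherwise $\hat y=\mathrm{RS}(y)$ has an entry of absolute value at least $1$, and by symmetry we may assume it is positive. Then $\hat y$ has a non-empty cut $T$ with $J\subset(0,n)$. So one move gives a non-zero row $\mathbf 1_T$ supported in $\operatorname{supp}y$. If $y$ has only one non-zero value, then $\mathbf 1$ and $\mathbf 1_T$ span $\mathcal F(y)$, and we are done.

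Otherwise, one move gives each of the following rows $y',y''$.

- If $T\ne\operatorname{supp}y$, take $y'=\hat y\mathbf 1_T$ and $y''=\hat y\mathbf 1_{T^c}$.
- If $T=\operatorname{supp}y$, put $\theta=\sqrt{n/|T|}$. Since $\sum_{i\in T}\hat y_i^2=n$, this number lies strictly between the smallest and largest entries on $T$. Take $y'=(\hat y-\theta)_+\mathbf 1_T$ and $y''=(\hat y-\theta)_-\mathbf 1_T$.

In both cases the two rows are non-zero, have disjoint supports inside $\operatorname{supp}y$, and satisfy
$$\mathcal F(y)=\mathcal F(y')+\mathcal F(y'')+\mathbb R\mathbf 1_T.$$

For $L=1$, the space $R_1(y)$ contains $\mathbf 1,\mathbf 1_T,y',y''$, so it is $3$-rich by Lemma 10. The space $S_1(y)$ contains $\mathbf 1$, so it is $1$-rich.

For $L\ge2$ and $V\in\{R,S\}$, we have
$$V_L(y)\supset V_{L-1}(y')+V_{L-1}(y'')+\mathbb R\mathbf 1_T.$$
The cuts of $y'$ and $y''$ provide non-zero $0/1$ rows supported in their respective supports. Lemma 10 completes the induction. ∎

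## Appendix E. Proof of Theorem 6 and Theorem 7

We use the setup of Appendix D with $N=\mathrm{BN}$. If $m(y)\ge2$, then $\hat y=\mathrm{BN}(y)$ has variance $1$, so its range is at least $2$. It therefore has a cut $T$ with $0<|T|<n$. Fix one, and put $j=|T|$. One move gives each of $\mathbf 1_T$ and $\mathbf 1_{T^c}$.

**Lemma 11.** *Let $m=m(y)\ge3$. There are non-zero, non-negative rows $y',y''\in\mathcal E_1(y)$ with disjoint supports, whose non-zero levels are levels of $y$. If $p$ and $q$ count these non-zero levels, one of the following holds.*

1. *The supports are $T$ and $T^c$, with $p,q\ge2$ and $p+q=m$.*
2. *One of $T,T^c$ is a single level $A$ of $y$ and is disjoint from both supports. At most one further level of $y$, called the extra level, lies outside both supports.*

*Proof.* If $T$ and $T^c$ each contain at least two levels, take $(\hat y+2n)\mathbf 1_T$ and $(\hat y+2n)\mathbf 1_{T^c}$.

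Otherwise, by symmetry, suppose that $T^c$ is a single level, with value $-\lambda<0$. Put $\theta=\sqrt{(n-j)/j}$. The mean of $\hat y$ on $T$ is $\nu=\lambda\theta^2$. Since $\hat y$ is not constant on $T$,
$$n=\sum_i\hat y_i^2>(n-j)\lambda^2+j\nu^2=n\nu^2/\theta^2.$$
Thus $\nu<\theta$. On the other hand, $\hat y_i+\lambda\ge0$ for all $i$, so
$$n=\sum_i\hat y_i(\hat y_i+\lambda)\le n\lambda\max_i\hat y_i.$$
Hence $\max_i\hat y_i\ge\theta^2/\nu>\theta$. So $T$ has entries on both sides of $\theta$. Take $(\hat y-\theta)_+\mathbf 1_T$ and $(\hat y-\theta)_-\mathbf 1_T$. The extra level, if it exists, is $\{i:\hat y_i=\theta\}$. ∎

**Proof of Theorem 6.** By Theorem 2 and (5), it suffices to show that for all $y$,
$$\dim R_L(y)\ge\min(m(y),L+3),\qquad \dim S_L(y)\ge\min(m(y),L+1).\tag{6}$$
The rows $\mathbf 1$ and $\mathbf 1_T$ settle the case $m(y)\le2$, and also the bound on $S_1$. Assume from now on that $m=m(y)\ge3$.

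*The bound on $R_1$.* In case 1 of Lemma 11, the rows $\mathbf 1_T,\mathbf 1_{T^c},y',y''$ are independent. In case 2, the rows $\mathbf 1_A,y',y''$ are independent. The row $\mathbf 1_{A^c}$ lies in their span only if $p=q=1$ and there is no extra level, that is, only if $m=3$. Thus $\dim R_1(y)\ge\min(m,4)$.

*The bound on $S_2$.* Let $w=\mathrm{BN}(\mathbf 1_T)$. Its two values are $\sqrt{(n-j)/j}$ and $-\sqrt{j/(n-j)}$, so one move gives $\hat y-w$.

Use the inner product $\langle g,g'\rangle=\frac1n\sum_i g_ig'_i$, and put $\rho=\langle\hat y,w\rangle$. We have $\rho>0$ because $T$ holds the largest entries, and $\rho<1$ because $m\ge3$. The row $u=\mathrm{BN}(\hat y-w)$ satisfies
$$\langle u,w\rangle^2=\frac{(1-\rho)^2}{2-2\rho}<\frac12.$$
So the component of $u$ orthogonal to $\mathbf 1$ and $w$ has mean square greater than $1/2$. This mean square is a weighted average of the variances of $u$ on $T$ and on $T^c$. On one of these two sets, the range of $u$ therefore exceeds $1$.

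Hence some cut of $u$ separates two indices of that set. Its indicator is independent of $\mathbf 1_T$ and $\mathbf 1_{T^c}$, which gives $\dim S_2(y)\ge3$.

*Induction.* Let $V\in\{R,S\}$. Suppose that, for some $r\ge3$, every row $g$ satisfies $\dim V_{L-1}(g)\ge\min(m(g),r)$. Apply this to $y'$ and $y''$, and impose vanishing on their zero levels. We obtain
$$\min(p,r-1)+\min(q,r-1)$$
independent rows of $V_L(y)$, supported in the union of the two supports.

In case 1, this count is at least $\min(m,r+1)$. In case 2, add $\mathbf 1_A$, and also $\mathbf 1_{A^c}$ if there is an extra level. The rows remain independent. If $p$ or $q$ is at least $r-1$, there are at least $r+1$ of them. Otherwise there are exactly $m$. Starting from $R_1$ and $S_2$, this proves (6). ∎

**Proof of Theorem 7.** A network that assigns private neurons has orthogonal output columns of norm at least $c$. Its guaranteed soft rank is $n$, so its depth is at least $n-1$ by Theorem 2.

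For the construction, say that a level $E$ of $y$ is *isolated in $t$ moves* if $\mathcal E_t(y)$ contains a positive multiple of $\mathbf 1_E$, or if $\mathbf 1_E\in S_t(y)$. This property persists as $t$ increases. We show by induction on $m=m(y)\ge3$ that every level $E$ is isolated in $m-2$ moves. Lemma 11 leaves three possibilities.

- If $E=A$, one move suffices.
- Suppose that $E$ is a non-zero level of $y'$; the case of $y''$ is the same. Note that $m(y')\le m-1$. If $m(y')=2$, then $y'$ is a positive multiple of $\mathbf 1_E$. Otherwise, apply the induction hypothesis to $y'$.
- If $E$ is the extra level, then $m\ge4$ and $m(y'),m(y'')\le m-2$. By (6), $S_{m-3}(y')=\mathcal F(y')$, and likewise for $y''$. Hence
$$\mathbf 1_E=\mathbf 1-\mathbf 1_A-\mathbf 1_{\operatorname{supp}y'}-\mathbf 1_{\operatorname{supp}y''}\in S_{m-2}(y).$$

For an input with distinct entries, a positive multiple of each $\mathbf 1_{\{i\}}$ is therefore a linear combination of the neurons of layer $n-2$. There are only finitely many families of $0/1$ rows. So the coefficient vectors can be drawn from one finite list that does not depend on the input.

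For each linear combination $g$ in this list, place the neuron
$$\mathrm{ReLU}\big(\mathrm{BN}(g)-\sqrt{n/2}\big)$$
in layer $n-1$. The squares of the entries of $\mathrm{BN}(g)$ sum to at most $n$, so this neuron never responds to two points. When $g$ is a positive multiple of $\mathbf 1_{\{i\}}$, its response to point $i$ is $c=\sqrt{n-1}-\sqrt{n/2}>0$. ∎
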